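# Generative demixing against an informed adversary: Optimal list recovery without incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generative demixing one observes a randomly mixed signal from a generator $G$, plus a corruption from a second generator $H$. Known guarantees fix $H$ before the mixing matrix is drawn. We ask what can be recovered when $H$ is chosen afterwards, with knowledge of the matrix and of $G$. Let $k$ and $k'$ be the two latent dimensions. For a typical $G$, we prove that $k+k'+1$ measurements determine almost every signal up to a list of $1+\lfloor k'/k\rfloor$ candidates, whatever $H$ is. Both numbers are optimal. In particular, recovery is unique against every corruption of smaller dimension than the signal. With $k+2k'+1$ measurements, uniqueness fails exactly when the corruption replays the signal generator. We also prove a noise-tolerant version for subgaussian matrices and a class of generators that includes certain random ReLU networks. It has an asymptotically optimal list size and, in a natural regime, the order of sample complexity known for fixed $H$. The main results also hold with no mixing matrix.

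## 1 Introduction

A generative neural network describes a class of signals as the image of a low-dimensional ball under a Lipschitz map. Bora *et al.* [4] showed that such a description can replace sparsity in compressed sensing. Berk [3] extended this to demixing: a signal from one generator, multiplied by a subgaussian matrix $A$, can be stably separated from an additive corruption produced by another.

In that theorem the corruption model is fixed first and $A$ is drawn second. The same order appears in convex demixing [13] and corrupted sensing [5]. It also appears in the almost lossless theory of Stotz, Riegler and Bölcskei [16], where the number of measurements need only exceed the total dimension. Deterministic results, such as that of Hegde and Baraniuk [9], assume instead that the secants of the two models are incoherent. We ask: *what can be recovered if the corruption generator is chosen after the mixing matrix?* We have not found this question in the literature.

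To fix notation, let $\mathbb B:=B^k(r)$ be the ball of radius $r$ in $\mathbb R^k$, let $G:\mathbb B\to\mathbb R^n$ be Lipschitz, and let $A\in\mathbb R^{m\times n}$. The signal is $x=G(u)$, and we observe
$$b=F(u)+y+\eta,\qquad F:=m^{-1/2}AG.\tag{1}$$
Here $\eta$ is noise and $y$ lies in the range of a Lipschitz map $H:\mathbb R^{k'}\to\mathbb R^m$, with $k'\ge1$. The adversary chooses $H$ knowing $A$ and $G$. The decoder knows all three.

Recovery of every signal is now impossible, since the segment from $0$ to $F(u_1)-F(u_2)$ confuses $u_1$ with $u_2$. We therefore take $u$ to be **uniform on $\mathbb B$ and independent of $y$** throughout. If $G$ is linear, a segment still confuses a positive fraction of the signals. If $G$ is sufficiently nonlinear, we prove the following.

- For $m>k+k'$, the noiseless mixture determines $u$ up to $1+\lfloor k'/k\rfloor$ candidates (Theorem 5(a)). The corruption may be any law of Hausdorff dimension at most $k'$.
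- For $m>k+2k'$, recovery is unique unless the corruption contains a translated copy of the signal distribution, in a sense made precise below (Theorem 5(b)).
- Under noise of norm $\delta$, one candidate is accurate to $O(\delta)$. The list size is governed by the ratio of the metric entropies of the two models (Theorem 8).

The closest analogue is list decoding for arbitrarily varying channels [6, 10, 11]. In the Gaussian case, lists of size $\ell$ allow a positive rate when the jammer has less than $\ell$ times the power of the sender. Our lower bound is the symmetrization attack of that theory, with dimension in the role of power. The upper bounds there concern a constraint set fixed before the code. Here the corruption has unlimited power, and its range is chosen after the signal model.

Our exact results use the tangent directions of the law of $b$, following the idea of the decomposability bundle of Alberti and Marchese [1], together with a theorem of De Philippis and Rindler [7]. The stable result uses a reversible random walk on the range of $H$. Each step adds a fresh signal and subtracts a competing explanation of the mixture. Too much ambiguity would let the walk reach more points than the range contains.

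**Motivation.** It is suggested in [3] that $H$ be trained on the corruption present in the measurements, and generators are learned from mixtures in [15]. A generator trained on data that passed through $A$ need not be independent of $A$. The same issue arises in transmission, where an interferer may know the mixing matrix. Finally, [3] asks about demixing without a mixing matrix. Once $H$ may depend on $A$, the matrix supplies no incoherence, and our main results cover $A=I$ as well.

## 2 Background

We call $A$ a *$K$-subgaussian matrix* if its rows are independent, centered and isotropic, with subgaussian norm at most $K$. We take $K\ge2$ and write $\tilde K:=K\sqrt{\log K}$. For fixed generators with Lipschitz constants $L_G,L_H$ and latent radii $r,r'$, the main theorem of [3] gives error $O(\|\eta\|+\delta)$ with
$$m\gtrsim\tilde K^2\Big(k\log\frac{L_Gr\tilde K}{\delta}+k'\log\frac{L_Hr'\tilde K}{\delta}\Big).\tag{2}$$
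We use (2) only for comparison.

We rely on two published results. Below, $\mathrm w(\mathcal T)$ is the Gaussian width and $\operatorname{rad}(\mathcal T):=\sup_{z\in\mathcal T}\|z\|$.

**Theorem A** ([12, Theorem 1.1]). *Let $A$ be $K$-subgaussian, let $\mathcal T\subseteq\mathbb R^n$ be bounded, and let $a\ge0$. With probability at least $1-3e^{-a^2}$,*
$$\sup_{z\in\mathcal T}\big|\|Az\|-\sqrt m\|z\|\big|\le C\tilde K\,[\mathrm w(\mathcal T)+a\operatorname{rad}(\mathcal T)].$$

**Theorem B** ([7, Corollary 1.12]). *Let $\mu$ be a finite measure on $\mathbb R^j$. Let $X_1,\dots,X_j\in L^1(\mu;\mathbb R^j)$ be such that each distribution $\operatorname{div}(X_i\mu)$ is a finite measure. Then the restriction of $\mu$ to the set where the $X_i$ are linearly independent is absolutely continuous.*

A random vector has *dimension at most $s$* if it lies almost surely in a Borel set of Hausdorff dimension at most $s$. Thus $y=H(v)$ has dimension at most $k'$, for every law of $v$. We use the standard bound $\dim_H(\mathbb B\times Y)\le k+\dim_HY$.

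### 2.1 Two attacks

We first record what the adversary can always achieve. In this subsection $\eta=0$.

**Proposition 1** (Replay). *Suppose the law of $x$ has no atoms and $j:=\lfloor k'/k\rfloor\ge1$. For every $A$ there are a Lipschitz $H$ and a latent law such that any list of $j$ candidates computed from $b$ contains $x$ with probability at most $j/(j+1)$.*

*Proof.* Take $y=F(v_1)+\dots+F(v_j)$, with the $v_i$ independent and uniform on $\mathbb B$. The points $G(u),G(v_1),\dots,G(v_j)$ are almost surely distinct, and they are exchangeable given $b$. ∎

**Proposition 2** (Parallel sheets). *Suppose $k\le m\le k+k'$, that $F$ is $C^1$, and that $DF(u_0)$ has rank $k$ at an interior point $u_0$. For every $M$ there are a Lipschitz $H$ and a latent law such that, with positive probability, the law of $x$ given $b$ has at least $M$ atoms.*

*Proof.* Let $V$ be a complement of $\operatorname{ran}DF(u_0)$, so that $\dim V\le k'$. The map $(u,w)\mapsto F(u)+w$ on $\mathbb B\times V$ is a diffeomorphism near $(u_0,0)$. Choose distinct small vectors $e_1,\dots,e_M\in\operatorname{ran}DF(u_0)$. Let $y$ be uniform on the union of the unit discs centered at $e_i$ and parallel to $V$. This union lies in a Lipschitz image of $\mathbb R^{k'}$.

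Every $b$ near $F(u_0)$ has an explanation using each disc, and each contributes positive density to the law of $b$. The corresponding values of $F(u)$ are distinct modulo $V$. ∎

## 3 Exact list demixing

Throughout this section $\eta=0$. We show that neither attack can be improved upon. The nonlinearity we need is an almost-everywhere, many-point version of the total skewness of [8].

**Definition.** A Lipschitz map $F:\mathbb B\to\mathbb R^m$ is *almost skew* if it is differentiable on a Borel set $E$ of full measure and, for all $N$ and all distinct $u_1,\dots,u_N\in E$,
$$\operatorname{rank}\,[DF(u_1)\ \cdots\ DF(u_N)]=\min(m,Nk).\tag{3}$$

The first lemma shows that this property is typical.

**Lemma 3.** *Let $A$ be a random matrix, with any law, that has rank $m$ almost surely. The choice $A=I$ is allowed. For all $G$ in a dense $G_\delta$ subset of $C^1(\mathbb B;\mathbb R^n)$, the map $F$ is almost skew with probability one.*

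The second confines all explanations of a mixture to a common tangent space.

**Lemma 4.** *Let $F$ be Lipschitz and let $y$ have dimension at most $s$. There is a measurable family of subspaces $V(b)\subseteq\mathbb R^m$ such that, almost surely,*
$$\operatorname{ran}DF(u)\subseteq V(b)\qquad\text{and}\qquad\dim V(b)\le k+s.$$

Say that $y$ *contains a replay* if there is a random vector $z$, independent of a uniform point $\tilde u\in\mathbb B$, such that the laws of $y$ and $F(\tilde u)+z$ are not mutually singular. For $y=H(v)$, this is possible only if the range of $H$ contains a translate of $F(S)$ for some $S\subseteq\mathbb B$ of positive measure.

**Theorem 5** (Exact list demixing). *Let $F$ be almost skew. Let $y$ be any random vector of dimension at most $s$, independent of $u$, and put $\ell:=1+\lfloor s/k\rfloor$.*

*(a) If $m>s+k$, then almost surely the law of $u$ given $b$ is carried by at most $\ell$ points.*

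*(b) If $m>s+\ell k$, then $u$ is almost surely a function of $b$ if and only if $y$ contains no replay.*

The exceptional set of matrices in Lemma 3 does not involve $y$, so the law of $y$ may depend on $A$ arbitrarily. By Propositions 1 and 2, the list size and the number of measurements in (a) are optimal for $s=k'$. The hypothesis of (b) holds whenever $m>k+2s$.

The generators of Lemma 3 need not be smoother than $C^1$. For explicit smooth generators, a small surplus of measurements gives nearly the same list size.

**Proposition 6.** *Let $q:=m-k-k'\ge2$ and $N:=2+\big\lfloor\frac q{q-1}\cdot\frac{k'}k\big\rfloor$. Suppose $G$ is $C^2$ and $[DG(u_1)\cdots DG(u_N)]$ has rank $Nk$ whenever the $u_i$ are distinct. Then for Lebesgue-almost every $A$, and every $y$ of dimension at most $k'$, the law of $u$ given $b$ is almost surely carried by at most $N-1$ points.*

By Hermite interpolation, the hypothesis holds when $G$ lists all monomials of degree less than $2N$. The bound $N-1$ equals the optimal $1+\lfloor k'/k\rfloor$ once $q\ge k'+2$. Proofs for this section are in Appendix A.

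## 4 Stable list demixing with subgaussian matrices

An exact statement cannot hold for a finite ReLU network, since a small shift parallel to one affine piece creates ambiguity. We therefore work at a resolution $\delta$, with a quantitative form of nonlinearity.

An *elementary vector* with support $\{u,u'\}$ is one of the following:

- a sum $a=G(u)+G(u')$, with $u=u'$ allowed, whose weight is $\varrho(a):=1$;
- a difference $a=G(u)-G(u')$ with $\|u-u'\|\ge\delta$, whose weight is $\varrho(a):=\min(1,\|u-u'\|)$.

**Definition.** $G$ is *$(\kappa,\delta,R,\gamma)$-decorrelated* if it is $\kappa$-Lipschitz and its elementary vectors satisfy:

1. $\kappa^{-1}\varrho(a)\le\|a\|\le\kappa\varrho(a)$;
2. $|\langle a,a'\rangle|\le\gamma\|a\|\|a'\|$ whenever the supports of $a$ and $a'$ are at distance at least $R$.

This condition concerns $G$ alone. Random feature networks of the kind introduced in [14] satisfy it.

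**Lemma 7.** *Let $\sigma\ne0$ be Lipschitz, $2\pi$-periodic and of mean zero. Let*
$$G(u):=n^{-1/2}\big(\sigma(\langle w_i,u\rangle+\theta_i)\big)_{i\le n},$$
*where the $w_i$ are standard Gaussian, the $\theta_i$ are uniform on $[0,2\pi]$, and all are independent. There are $\kappa,C,c$, depending only on $\sigma$, with the following property. Let $\gamma,\delta\in(0,\frac12]$, $r\ge1$ and $n\ge C\gamma^{-2}k\log(r/(\gamma\delta))$. With probability at least $1-e^{-c\gamma^2n}$, the map $G$ is $(\kappa,\delta,R,\gamma)$-decorrelated with $R=C\sqrt{\log(1/\gamma)}$.*

If $\sigma$ is a triangle wave, then $G$ is a one-hidden-layer ReLU network on $\mathbb B$.

**Theorem 8** (Stable list demixing). *For each $\kappa\ge1$ there are $C,c>0$ such that the following holds. Let $\ell\in\mathbb N$, $\varepsilon\in(0,1)$, $h\ge0$, $1\le R<r$ and $0<\delta\le1/(C\ell)$. Put*
$$g:=k\log\frac r\delta,\quad g_0:=k\log\frac rR,\quad\tau:=\ell+\frac h{g_0},\quad\xi:=C\Big(k\log2\ell+\ell\log\frac2\varepsilon\Big).$$
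*Suppose that $G$ is $(\kappa,\delta,R,\gamma)$-decorrelated, with $\gamma\le1/(C\tau)$ and $g_0\ge\xi+C\log(\tau g)$. Let $A$ be $K$-subgaussian, and suppose*
$$h\le\ell\,(g-\xi),\qquad m\ge C\tilde K^2\tau g.\tag{4}$$
*Then, with probability at least $1-3e^{-cm/\tilde K^2}$, the matrix $A$ has the following property.*

*For every set $Y\subseteq\mathbb R^m$ covered by at most $e^h$ balls of radius $\delta$, there is a randomized decoder returning at most $\ell$ points of $\mathbb B$. For every $y\in Y$ and every noise $\eta=\eta(u,y)$ with $\|\eta\|\le\delta$, with probability at least $1-\varepsilon$ over $u$ and the decoder's randomness, some returned point $\hat u$ satisfies*
$$\|\hat u-u\|+\|G(\hat u)-x\|+\|b-F(\hat u)-y\|\le C\delta.$$
*The same conclusion holds without a mixing matrix, that is, for $F=G$.*

For $Y=H(B^{k'}(r'))$ one may take $h=k'\log(1+2L_Hr'/\delta)$. When $g_0$ is comparable to $g$ and $\ell\lesssim1+h/g$, the measurement bound in (4) reads $m\gtrsim\tilde K^2(g+h)$, the order of (2).

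For example, fix $k,k',\varepsilon$ and let $\delta\to0$, with $r=1/\delta$ and $L_Hr'=O(r)$. Take $G$ from Lemma 7, with $\gamma$ and $R$ constant. Then $h/g\to k'/k$, $g_0/g\to\frac12$, and $\xi$ is bounded. For small $\delta$ the theorem applies with
$$\ell=1+\lfloor k'/k\rfloor,\qquad m\asymp\tilde K^2(k+k')\log(1/\delta).$$

The first condition in (4) is sharp up to the overhead $\xi$. There is a set $Y$ with $h\le\ell(g+\xi)$ against which lists of size $\ell$ fail with probability about $1/(\ell+1)$ (Remark 14). Proofs are in Appendix B.

## 5 Conclusion

Nonlinearity of the signal generator can replace incoherence between the two generators. For the generators considered here, the cost of an informed adversary is a list of $1+\lfloor k'/k\rfloor$ candidates. Given enough measurements, all noiseless ambiguity comes from replaying the signal model.

These results concern what the mixture determines. Our decoders use posterior sampling, and we do not know an efficient substitute. We also leave open whether smooth generators attain the optimal list size at $m=k+k'+1$ for all $k$ and $k'$, and whether trained networks are decorrelated at useful scales.

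## References

1. G. Alberti, A. Marchese. On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. *Geom. Funct. Anal.* 26, 2016.
2. K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* 2, 1992.
3. A. Berk. Deep generative demixing: Recovering Lipschitz signals from noisy subgaussian mixtures. arXiv:2010.06652, 2020.
4. A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. *ICML*, 2017.
5. J. Chen, Y. Liu. Stable recovery of structured signals from corrupted sub-Gaussian measurements. *IEEE Trans. Inform. Theory* 65, 2019.
6. I. Csiszár, P. Narayan. Capacity of the Gaussian arbitrarily varying channel. *IEEE Trans. Inform. Theory* 37, 1991.
7. G. De Philippis, F. Rindler. On the structure of $\mathcal A$-free measures and applications. *Ann. of Math.* 184, 2016.
8. M. Ghomi, S. Tabachnikov. Totally skew embeddings of manifolds. *Math. Z.* 258, 2008.
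9. C. Hegde, R. Baraniuk. Signal recovery on incoherent manifolds. *IEEE Trans. Inform. Theory* 58, 2012.
10. F. Hosseinigoki, O. Kosut. List-decoding capacity of the Gaussian arbitrarily-varying channel. *Entropy* 21, 2019.
11. B. Hughes. The smallest list for the arbitrarily varying channel. *IEEE Trans. Inform. Theory* 43, 1997.
12. H. Jeong, X. Li, Y. Plan, Ö. Yılmaz. Sub-Gaussian matrices on sets: Optimal tail dependence and applications. *Comm. Pure Appl. Math.* 75, 2022.
13. M. McCoy, J. Tropp. Sharp recovery bounds for convex demixing, with applications. *Found. Comput. Math.* 14, 2014.
14. A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
15. M. Soltani, S. Jain, A. Sambasivan. Learning generative models of structured signals from their superposition using GANs with application to denoising and demixing. arXiv:1902.04664, 2019.
16. D. Stotz, E. Riegler, H. Bölcskei. Almost lossless analog signal separation. arXiv:1305.3422, 2013.
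17. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## Appendix A. Proofs for §3

### A.1 Proof of Lemma 3

It suffices to check (3) for $N\le m$. Let $\mathcal U_j$ be the set of $G$ for which there are compact sets $E_j\subseteq\mathbb B$ and $\mathcal A_j\subseteq\mathbb R^{m\times n}$, each of probability greater than $1-2^{-j}$, with the following property: (3) holds for all $A\in\mathcal A_j$ and all tuples of at most $m$ points of $E_j$ at mutual distance at least $1/j$. Full rank is an open condition, so $\mathcal U_j$ is open by compactness.

We show that $\mathcal U_j$ is dense. Fix a smooth function $\chi$, supported inside the unit cube and equal to $1$ on a concentric closed cube of volume $1-2^{-j-1}$. Consider the cubes $Q\subseteq\mathbb B$ of a grid with mesh $\alpha$. Let $c_Q$ be their centers and $\chi_Q$ the rescaled cutoffs. Given $G$, and matrices with $\|M_Q-DG(c_Q)\|\le\alpha$, set
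$$\tilde G(u):=G(u)+\sum_Q\chi_Q(u)\big[G(c_Q)+M_Q(u-c_Q)-G(u)\big].$$
On $Q$ the bracket is $o(\alpha)$ and its derivative is $o(1)$, uniformly in $Q$. Hence $\tilde G\to G$ in $C^1$ as $\alpha\to0$.

Let $E_j$ be the union of the inner cubes, on which $D\tilde G=M_Q$. For small $\alpha$ it has probability greater than $1-2^{-j}$, and points at distance at least $1/j$ lie in different cubes. Choose the $M_Q$ independently, with densities. For each $A$ of rank $m$, the matrices $AM_Q$ are independent and have densities, so all their concatenations have full rank almost surely. By Fubini's theorem, some choice of the $M_Q$ works for almost every $A$. Inner regularity supplies $\mathcal A_j$, so $\tilde G\in\mathcal U_j$.

By Baire's theorem, $\bigcap_j\mathcal U_j$ is a dense $G_\delta$. For $G$ in this set, $E:=\liminf E_j$ and $\liminf\mathcal A_j$ have probability one by the Borel–Cantelli lemma, and (3) holds on them. ∎

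### A.2 Proof of Lemma 4

Let $\lambda$ be the law of $b$. For a smooth field $\phi:\mathbb B\to\mathbb R^k$ compactly supported in the open ball, define
$$X_\phi(b):=\mathbb E[DF(u)\phi(u)\mid b].$$
Since $u$ is uniform and independent of $y$, we may integrate by parts in $u$. For $f\in C^1_c(\mathbb R^m)$ this gives
$$\int\langle\nabla f,X_\phi\rangle\,d\lambda=-\mathbb E[f(b)\operatorname{div}\phi(u)].\tag{5}$$
The right side is bounded by a constant times $\|f\|_\infty$.

Let $V(b)$ be the span of the $X_\phi(b)$ over a countable, uniformly dense family of such fields. Write $\mathbb P_b$ for the law of $u$ given $b$. If $w\perp V(b)$, the vector measure $DF(u)^Tw\,\mathbb P_b(du)$ annihilates the family and so vanishes. Hence $\operatorname{ran}DF(u)\subseteq V(b)$ almost surely.

Put $j:=\lfloor k+s\rfloor+1$, and suppose that $\dim V(b)\ge j$ with positive probability. By countability, there are fields $\phi_1,\dots,\phi_j$ and a coordinate projection $\Pi:\mathbb R^m\to\mathbb R^j$ such that
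$$T:=[\Pi X_{\phi_1}\ \cdots\ \Pi X_{\phi_j}]$$
is invertible on a set of positive $\lambda$-measure. Choose a $\lambda$-Lebesgue point $b_0$ of $T$ in this set. A smooth, radially decreasing bump is a mixture of indicators of balls. So a sufficiently narrow such bump $\chi\ge0$, centered at $b_0$, satisfies
$$\int\chi\,\|T-T(b_0)\|\,d\lambda<\|T(b_0)^{-1}\|^{-1}\int\chi\,d\lambda.$$

Let $\mu:=\Pi_\#(\chi\lambda)$, and write $\Pi_\#(\chi T\lambda)=\bar T\mu$. By Jensen's inequality, $\|\bar T-T(b_0)\|<\|T(b_0)^{-1}\|^{-1}$ on a set of positive $\mu$-measure, and $\bar T$ is invertible there. Apply (5) to $f=\chi\cdot(f_0\circ\Pi)$, with $f_0\in C^1_c(\mathbb R^j)$. This shows that the divergence of each column of $\bar T\mu$ is a finite measure.

By Theorem B, $\mu$ has a nonzero absolutely continuous part. But $\mu$ is carried by a Lipschitz image of $\mathbb B\times Y$, where $\dim_HY\le s$. This image has dimension at most $k+s<j$, a contradiction. ∎

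### A.3 Proof of Theorem 5

**(a)** By Lemma 4, $u$ lies almost surely in
$$\mathcal L(b):=\{v\in E:\operatorname{ran}DF(v)\subseteq V(b)\}.$$
If this set contains $N$ points, then (3) gives $\min(m,Nk)\le k+s<m$. Hence $N\le1+s/k$.

**(b)** *A replay prevents unique recovery.* Suppose $y$ contains a replay. Then there is a Borel set $S$, charged by the law of $F(\tilde u)+z$, on which that law is absolutely continuous with respect to the law of $y$. Take $u,\tilde u,z$ independent. By Jensen's inequality, the event
$$F(u)+z\in S\quad\text{and}\quad F(\tilde u)+z\in S$$
has positive probability. On this event, an almost surely correct decoder must return both $u$ and $\tilde u$ on input $F(u)+F(\tilde u)+z$. This is impossible.

*Ambiguity forces a replay.* Let $(u,y)$ and $(u',y')$ be conditionally independent copies given $b$. If $u$ is not a function of $b$, then $\mathbb P(u\ne u')>0$. Consider the random measure
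$$\mathbb P(u'\in\cdot\,,\ u'\ne u\mid y).\tag{6}$$
We claim that it has an atom with positive probability.

Suppose not. Given $y$, draw $\ell$ independent copies $(u_i,u_i',y_i')$ of $(u,u',y')$. Then $u_1,\dots,u_\ell,y$ are independent. For each $i$,
$$\bar b:=y+\sum_{j=1}^\ell F(u_j)=F(u_i')+y_i'+\sum_{j\ne i}F(u_j).$$
The pair $(u_i',y_i')$ has the law of $(u,y)$ and is independent of $(u_j)_{j\ne i}$. Therefore all $2\ell$ pairs $(u_i,\bar b)$ and $(u_i',\bar b)$ have the same law.

Regard $\bar b$ as $F(u_1)$ plus an independent corruption of dimension at most $s+(\ell-1)k$. Since $m>s+\ell k$, part (a) gives a list $\mathcal L(\bar b)$ of at most $2\ell-1$ points that contains $u_1$ almost surely. By equality in law, it contains every $u_i$ and every $u_i'$.

With positive probability, $u_i\ne u_i'$ for all $i$. On that event the $2\ell$ points are almost surely distinct. Indeed, $u_j$ is uniform and independent of $(u_i,u_i')$ for $j\ne i$, and the $u_i'$ differ from one another because (6) has no atoms. This contradiction proves the claim.

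Select measurably an atom $a(y)$ of (6) when there is one, and put $a(y):=0$ otherwise. Then $z:=y-F(a(y))$ is independent of $u$. The event $u'=a(y)$ has positive probability, and on it $y'=F(u)+z$. Since $y'$ has the law of $y$, this is a replay. ∎

### A.4 Proof of Proposition 6

Put $d:=k+k'$ and fix $u_1$. Locally in $\theta=(u_2,\dots,u_N)$, complete $[DG(u_1)\cdots DG(u_N)]$ to an invertible $C^1$ matrix $M(\theta)$.

Call $A$ bad if $[DF(u_1)\cdots DF(u_N)]$ has rank at most $d$ for some $\theta$ with all $u_i$ distinct. A bad matrix has the form $ZM(\theta)^{-1}$, where the first $Nk$ columns of $Z$ have rank at most $d$. Such $Z$ form a variety of codimension $q(Nk-d)$. The choice of $N$ gives
$$q(Nk-d)>(N-1)k=\dim\theta,$$
so the bad matrices form a null set.

By Fubini's theorem, for almost every $A$, almost no point of $\mathbb B$ belongs to an $N$-tuple of rank at most $d$. The set $\{v:\operatorname{ran}DF(v)\subseteq V(b)\}$ from Lemma 4 contains $u$ almost surely. It therefore has fewer than $N$ points almost surely. ∎

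## Appendix B. Proofs for §4

### B.1 Proof of Lemma 7

Constants here depend only on $\sigma$. Averaging over the phases gives
$$\mathbb E\langle G(u),G(v)\rangle=\Psi(u-v),\qquad\Psi(z):=\sum_{j\ne0}|\hat\sigma_j|^2e^{-j^2\|z\|^2/2}.$$
We have $\Psi\ge0$ and $\sum j^2|\hat\sigma_j|^2<\infty$. Hence $\mathbb E\|a\|^2\asymp\varrho(a)^2$ for every elementary vector. Also, $\Psi$ and its first two derivatives are bounded in norm by $Ce^{-\|z\|^2/4}$.

Write each difference of weight less than $1$ as an integral of a derivative along its segment, and expand every other elementary vector into its two terms. For supports at distance at least $R\ge2$, this gives
$$|\mathbb E\langle a,a'\rangle|\le Ce^{-(R-2)^2/4}\varrho(a)\varrho(a').$$

The coordinates of $\sqrt n\,a/\varrho(a)$ are independent and have bounded subgaussian norm. By Bernstein's inequality [17], for a fixed pair $a,a'$ and a small constant $c_1$,
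$$|\langle a,a'\rangle-\mathbb E\langle a,a'\rangle|\le c_1\gamma\varrho(a)\varrho(a')\tag{7}$$
with probability at least $1-2e^{-c\gamma^2n}$. This also holds for differences of points closer than $\delta$. The hypothesis on $n$ allows a union bound over all pairs supported on a $c_2\gamma\delta$-net of $\mathbb B$.

The matrix with rows $w_i$ has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$, and then $G$ is $C$-Lipschitz. Moving a support to the net changes $a$ by at most $Cc_2\gamma\varrho(a)$, both on this event and in mean square. For small $c_2$, (7) therefore holds for all pairs with $2c_1$ in place of $c_1$. Both defining conditions follow. ∎

### B.2 Auxiliary results for Theorem 8

From now on, $C'$ denotes constants that depend only on $\kappa$. The constant $C$ of the theorem is chosen last, large compared with them. Put
$$\beta:=\frac1{16\kappa^4},\qquad t:=\lceil2\tau/\beta\rceil,\qquad\tilde A:=m^{-1/2}A.$$
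We may assume that $\gamma\le1/(32\kappa^4t)$ and $96\kappa\delta\le1$. Then any $t$ or fewer multiples $a_i$ of elementary vectors, with supports at mutual distance at least $R$, satisfy
$$\tfrac12\sum\|a_i\|^2\le\Big\|\sum a_i\Big\|^2\le\tfrac32\sum\|a_i\|^2.\tag{8}$$

A *path* is a finite sequence $P=((u_i,u_i'))_i$ of pairs in $\mathbb B$. Its sum is
$$\Sigma(P):=\sum_i\big(G(u_i)-G(u_i')\big).$$
A path is *spread* if it has $\ell$ pairs and its $2\ell$ points are at mutual distance more than $5R$.

For $\rho\ge96\kappa\delta$, a path is *$\rho$-local* if it has $t$ pairs, the $u_i$ are at mutual distance more than $50R$, and
$$\rho<\|u_i-u_i'\|\le\min(2\rho,10R)\quad\text{for all }i.$$
Write $\bar\rho:=\min(\rho,1)$. Each term of a $\rho$-local path has norm in $[\bar\rho/\kappa,\,2\kappa\bar\rho]$.

**Lemma 9.** *With probability at least $1-3e^{-cm/\tilde K^2}$, the following hold for $w=\Sigma(P)-\Sigma(P^*)$. For all paths $P,P^*$ with $\ell$ pairs,*
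$$\big|\|\tilde Aw\|-\|w\|\big|\le\tfrac12\max(\|w\|,\delta/\ell).\tag{9}$$
*For all $\rho$ and all $\rho$-local $P,P^*$,*
$$\|w\|\le\|\tilde Aw\|+\sqrt t\,\bar\rho/(4\kappa).\tag{10}$$

*Proof.* Let $\mathcal T_1$ consist of the vectors $w/\max(\|w\|,\delta/\ell)$ arising in (9). It lies in the unit ball. Its covering number at scale $\alpha$ is at most $(1+C'\ell^2r/(\delta\alpha))^{4\ell k}$. Since $\ell\le r/\delta$, Dudley's inequality [17] gives $\mathrm w(\mathcal T_1)\le C'\sqrt{\ell g}$. In the same way, the set $\mathcal T_0$ of normalized elementary differences has $\mathrm w(\mathcal T_0)\le C'\sqrt g$.

Let $\mathcal T_2$ consist of the vectors $w/(\sqrt t\bar\rho)$ arising in (10). Its radius is at most $C'$ by (8). Each element is a combination of $2t$ elements of the symmetric set $\mathcal T_0$, with coefficients at most $2\kappa/\sqrt t$. Hence $\mathrm w(\mathcal T_2)\le C'\sqrt{tg}$.

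Apply Theorem A to $\mathcal T_1\cup\mathcal T_2$, with $a$ a small multiple of $\sqrt m/\tilde K$. By (4), $\big|\|\tilde Az\|-\|z\|\big|\le1/(4\kappa)$ on this set. ∎

We fix an $A$ satisfying (9) and (10). These conditions do not involve $Y$, and they hold trivially when $\tilde A=I$. The next lemma says that the sum of a path nearly determines its points.

**Lemma 10.** *Let $w=\Sigma(P)-\Sigma(P^*)$.*

*(a) If $P,P^*$ are spread and $\|\tilde Aw\|\le12\ell\delta$, then each $u_i$ is within $C'\ell\delta$ of a point of $P^*$.*

*(b) If $P,P^*$ are $\rho$-local and $\|\tilde Aw\|\le24\delta\sqrt t$, then at least $\beta t$ of the $u_i$ are within $21R$ of some $u_j^*$.*

*Proof.* (a) By (9), $\|w\|\le24\ell\delta$. Pair a point of $P$ with a point of $P^*$ when they are closer than $R$. Each point has at most one partner. This splits $w$ into at most $4\ell$ signed singletons, sums and differences, with supports at mutual distance at least $R$.

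Discard the differences of points closer than $\delta$, whose total norm is at most $2\ell\kappa\delta$. By (8), each remaining term has norm at most $C'\ell\delta<1/(2\kappa)$. A singleton is half of an elementary sum, so no such term is a singleton or a sum. Each is therefore a difference of points within $C'\ell\delta$.

(b) By (10), $\|w\|\le\sqrt t\bar\rho/(2\kappa)$. By (8), both path sums have squared norm at least $t\bar\rho^2/(2\kappa^2)$. Thus
$$\langle\Sigma(P),\Sigma(P^*)\rangle\ge\frac{3t\bar\rho^2}{8\kappa^2}.$$
Index pairs with $\|u_i-u_j^*\|\ge21R$ contribute at most $4\kappa^2\bar\rho^2\gamma t^2\le t\bar\rho^2/(8\kappa^2)$ in total. The other index pairs form a partial matching, and each contributes at most $4\kappa^2\bar\rho^2$. So there are at least $\beta t$ of them. ∎

### B.3 A reversible walk on the corruptions

Replace $y$ by the center of a covering ball. Round $b$ to a finite $\delta$-net of the bounded set of possible observations. Now $y$ takes at most $e^h$ values, and $b$ takes finitely many.

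Call a law of $(u,y,b)$ with these ranges *admissible* if $u$ is uniform and independent of $y$, and
$$\|b-F(u)-y\|\le3\delta.$$
Fix an admissible law, and let $(u^1,y^1),(u^2,y^2),\dots$ be conditionally independent copies of $(u,y)$ given $b$.

Let $\mathcal E$ be a permutation-invariant event determined by $u^1,\dots,u^N$, where $N\ge2$, and suppose it has probability $p>0$. Let $\mathbb Q$ be the law of the first $N$ copies conditioned on $\mathcal E$. Draw $y_0$ from the $\mathbb Q$-law of $y^1$. At step $i$, draw a fresh tuple from $\mathbb Q(\,\cdot\mid y^1=y_{i-1})$ and a uniform index $j\in\{2,\dots,N\}$, and set
$$u_i:=u^1,\qquad u_i':=u^j,\qquad y_i:=y^j.$$
Since $\mathbb Q$ is exchangeable, this walk is stationary. Its law is unchanged if we reverse time and exchange primed with unprimed points. Moreover,
$$y_i-y_{i-1}=F(u_i)-F(u_i')+e_i,\qquad\|e_i\|\le6\delta.\tag{11}$$
Given $M\ge1$, call a value $y$ *heavy* if $\mathbb Q(y^1=y)\ge\mathbb P(y^1=y)/M$.

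**Lemma 11.** *Consider $T$ steps of the walk.*

*(a) Each $y_i$ is heavy with probability at least $1-1/M$. If $y_{i-1}$ is heavy, the law of $u_i$ given the past has density at most $M/p$ relative to the uniform law.*

*(b) Let $\mathcal G$ be an event on which $y_0,\dots,y_{T-1}$ are heavy. Suppose that on $\mathcal G$ the tuple $(u_1,\dots,u_T)$ lies in a set that depends only on $(y_0,y_T)$ and has uniform probability at most $\omega$. Then $\mathbb P(\mathcal G)\le e^h(M/p)^T\omega$.*

*(c) $\mathbb E\|e_1+\dots+e_T\|^2\le36\delta^2T$.*

*Proof.* (a) The first claim follows by summing over the values that are not heavy. The second follows from
$$\mathbb Q(u^1\in S,\ y^1=y)\le p^{-1}\,\mathbb P(u\in S)\,\mathbb P(y^1=y).$$

(b) Condition on $y_0$. By (a) and induction, the law of $(u_1,\dots,u_T)$ restricted to heavy trajectories has density at most $(M/p)^T$. Take the union over the at most $e^h$ values of $y_T$.

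(c) This is the computation behind the Markov type of Hilbert space [2]. Let $\mathsf T$ be the transition operator of $(y_i)$, and put $f(y):=\mathbb E[e_1\mid y_0=y]$. Time reversal changes the sign of $e_1$, so $\mathbb E[e_1\mid y_1]=-f(y_1)$. For $i<T$, the Markov property gives
$$\sum_{j>i}\mathbb E\langle e_i,e_j\rangle=-\big\langle f,(I+\mathsf T+\dots+\mathsf T^{T-i-1})f\big\rangle_{L^2}\le0.$$
The inequality holds because $\mathsf T$ is self-adjoint with spectrum in $[-1,1]$. The diagonal terms sum to at most $36\delta^2T$. ∎

We apply the walk twice. First, two explanations of $b$ are almost always either very close or far apart.

**Lemma 12.** $\ \mathbb P(96\kappa\delta<\|u^1-u^2\|\le10R)\le C'g\,e^{-\beta g_0/4}$.

*Proof.* The range of distances is covered by at most $C'g$ dyadic scales. Fix one, and take $N=2$ and
$$\mathcal E:=\{\rho<\|u^1-u^2\|\le\min(2\rho,10R)\}.$$
Suppose that $p>e^{-\beta g_0/4}$. Run $t$ steps with $M=8t$.

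The states $y_0,\dots,y_{t-1}$ are all heavy except with probability $1/8$. The probability that they are heavy but two of the $u_i$ lie within $50R$ is at most
$$t^2(M/p)\,50^ke^{-g_0}\le\tfrac18,$$
by the hypothesis on $g_0$. By Lemma 11(c), $\|\sum e_i\|\le12\delta\sqrt t$ except with probability $1/4$. So with probability at least $1/2$ the states are heavy, the path is $\rho$-local, and this error bound holds.

By (11), two such trajectories with the same endpoints satisfy the hypothesis of Lemma 10(b). Fix one trajectory for each pair of endpoints that occurs. Lemma 11(b) then applies with $\omega=2^t(t\,21^ke^{-g_0})^{\beta t}$, and gives
$$\frac12\le e^h\Big(\frac{16t}p\Big)^t\big(t\,21^ke^{-g_0}\big)^{\beta t}\le e^{h-\beta tg_0/2}\le e^{h-\tau g_0}=e^{-\ell g_0}.$$
The second inequality uses the hypothesis on $g_0$ again. This is a contradiction. ∎

Second, there are rarely $\ell+1$ explanations that are far apart.

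**Lemma 13.** *The probability $p$ that $u^1,\dots,u^{\ell+1}$ are at mutual distance more than $10R$ is at most $e^{C'\ell}(C'\ell)^ke^{-\xi}$.*

*Proof.* Use this event as $\mathcal E$, with $N=\ell+1$. Run $\ell$ steps with $M=8\ell e^\ell$. We may assume that
$$\ell^2(M/p)\,5^ke^{-g_0}\le e^{-\ell}/8,$$
since otherwise the claim follows from $g_0\ge\xi$.

At step $i$ there are $\ell$ candidates for $u_i'$. They are more than $10R$ from $u_i$ and from one another, so each of $u_1,\dots,u_{i-1}$ is within $5R$ of at most one candidate. Hence the event
$$\mathcal S:=\{\|u_i'-u_j\|>5R\ \text{ for all }j\le i\}$$
has probability at least $\ell!/\ell^\ell\ge e^{-\ell}$.

Let $\mathcal F$ be the event that $y_0,\dots,y_{\ell-1}$ are heavy and each $u_i$ is more than $5R$ from all $u_j,u_j'$ with $j<i$. By Lemma 11(a),
$$\mathbb P(\mathcal F^c)\le\ell/M+\ell^2(M/p)\,5^ke^{-g_0}\le e^{-\ell}/4.$$
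The time reversal $\mathcal F'$ of this event has the same probability, and it separates the $u_i'$ from one another. So the path is spread on $\mathcal S\cap\mathcal F\cap\mathcal F'$, an event of probability at least $e^{-\ell}/2$.

By (11) and Lemma 10(a), the endpoints of such a trajectory confine each $u_i$ to $2\ell$ balls of radius $C'\ell\delta$. Lemma 11(b) gives
$$\tfrac12e^{-\ell}\le e^h\Big(\frac Mp\cdot2\ell\,(C'\ell)^ke^{-g}\Big)^\ell.$$
Take $\ell$-th roots and use $g-h/\ell\ge\xi$. ∎

### B.4 Proof of Theorem 8

**A decoder for a known admissible law.** Let $J:=\lceil3\ell/\varepsilon\rceil$. Given $b$, draw $u^1,\dots,u^J$ from the conditional law of $u$. Select a maximal subset with mutual distances more than $10R$. Return its first $\ell$ elements, or all of them if there are fewer, rounded to a fixed finite $\delta$-net of $\mathbb B$.

The true point $u$ and the $J$ samples are exchangeable. Let $\Omega$ be the event that no two of these points have distance in $(96\kappa\delta,10R]$ and no $\ell+1$ of them have mutual distances more than $10R$. By Lemmas 12 and 13, and since $\binom{J+1}{\ell+1}\le(3e/\varepsilon)^{\ell+1}$,
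$$\mathbb P(\Omega^c)\le(J+1)^2C'g\,e^{-\beta g_0/4}+(3e/\varepsilon)^{\ell+1}e^{C'\ell}(C'\ell)^ke^{-\xi}\le\frac{2\varepsilon}3$$
for $C$ large.

On $\Omega$, being within $96\kappa\delta$ is an equivalence relation with at most $\ell$ classes. The decoder returns a point within $97\kappa\delta$ of $u$ unless $u$ is alone in its class. By exchangeability, this exception has probability at most $\ell/(J+1)\le\varepsilon/3$. The total failure probability is at most $\varepsilon$.

**One decoder for all admissible laws.** There are finitely many deterministic maps from rounded observations to lists of at most $\ell$ net points. The admissible laws form a convex set, and the failure probability is linear in the law. We have shown that, for each law, some deterministic map fails with probability at most $\varepsilon$.

By the minimax theorem, one distribution over these maps fails with probability at most $\varepsilon$ under every admissible law. Each fixed $y\in Y$ and each noise strategy induces such a law.

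Finally, $\|\hat u-u\|\le97\kappa\delta$ gives $\|G(\hat u)-x\|\le C'\delta$. A single difference of values of $G$ is among the vectors covered by (9). Hence $\|F(\hat u)-F(u)\|\le C'\delta$, and so $\|b-F(\hat u)-y\|\le C'\delta$. ∎

**Remark 14** (Sharpness of the list size). Let $Y$ be the sum of $\ell$ copies of $F(\mathbb B)$. By (9), a $\delta/(2\kappa\ell)$-net of $\mathbb B$ maps to a $(\delta/\ell)$-net of $F(\mathbb B)$. So $Y$ is covered by at most
$$(1+4\kappa\ell r/\delta)^{\ell k}\le e^{\ell(g+\xi)}$$
balls of radius $\delta$. Under the attack of Proposition 1, the $\ell+1$ latent points are exchangeable given $b$. They are more than $2C\delta$ apart except with probability $\ell^2(2C\delta/r)^k$. Hence, for every decoder with lists of size $\ell$, some $y\in Y$ makes the success probability at most $\ell/(\ell+1)+\ell^2(2C\delta/r)^k$.
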